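# A Pulsed Sigmoidic Algorithm for Bounded Linear Programs with Logarithmic Dependence on the Accuracy: Application to the Transportation Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sigmoidic algorithm of Culioli and Protopopescu runs at a fixed temperature $T$ and guarantees a duality gap of order $T$. We keep its update formulas and prescribe a cooling schedule interrupted by isolated hot steps. For every feasible linear program with bounded variables and normalized data, the last iterate is within $\delta$ of an exact primal-dual optimum after
$$O\big(\kappa^5\log^3\kappa+\kappa^2\log(1/(\gamma\delta))\big)$$
iterations. The schedule uses an upper bound $\kappa$ on a condition number, which involves the matrix and the slacks of an optimal solution, and a lower bound $\gamma$ on the margin of strict complementarity. No sign, rank or nondegeneracy hypothesis is needed. After a random perturbation of the costs, a bound independent of the cost vector holds with high probability. On a family of transportation problems, the pulsed schedule is exponentially faster than every schedule with the same start, nonincreasing temperatures and steps at most $2T/3$.

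## 1. INTRODUCTION

In 1988, Culioli and Protopopescu [1] proposed a linear-programming algorithm made of two formulas. Each variable is a sigmoid of its reduced cost, and each price moves in proportion to the violation of its constraint. Their theorem concerns nonnegative constraint data, a matrix of full row rank and a sufficiently small step. It bounds the limiting duality gap by a multiple of the temperature $T$, and it gives no rate.

The method is gradient descent on an entropically smoothed dual, and much has since been learned about such methods. The bias of entropic smoothing is exponentially small in $1/T$ [2, 3]. At a fixed temperature, Peyré [4] proves $O(1/k)$ rates for iterative Bregman projections, and Wang [5] proves the sharp $O(1/k)$ rate for Sinkhorn's algorithm in the degenerate case. Decreasing temperatures are studied in continuous time in [6], and for Sinkhorn's algorithm in [7, 8]. Chizat [7] characterizes the convergent concave schedules of inverse temperatures, and his analysis of a proxy path points to the rate $k^{-1/2}$. The closest entropic result is that of Hou and Toh [9]. They prove geometric convergence to an exact transport plan for a different iteration, with a sufficiently large data-dependent penalty and an unspecified rate.

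Geometric convergence is also known for other first-order methods. For the restarted primal-dual hybrid gradient method, the rate depends on all the data [10]. Hinder's bound for totally unimodular programs [11] is linear in the largest integer cost. Cole, Hertrich, Tao and Végh [12] obtain a bound that is polynomial in the dimensions and in parameters of the matrix, and logarithmic in the remaining data, with a factor $\log^3(1/\delta)$.

We show that the formulas of [1], with a suitable schedule and without momentum or averaging, solve every feasible bounded program in $O(\log(1/\delta))$ iterations. The constants are explicit, and they can be made independent of the costs by a random perturbation. The schedule has to raise the temperature from time to time: we prove that cooling alone can be exponentially slower. To our knowledge, neither such a bound nor such a separation was known for an annealed entropic dual iteration. Our bound has a better dependence on the costs than [11] and on the accuracy than [12]. It does not dominate them, because it is polynomial in the reciprocal of a primal slack.

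Several ingredients are borrowed. The cooling phases follow Goffin's analysis of geometrically decreasing subgradient steps [13]. Comparison with a point of large margin is standard for the perceptron and for logistic regression [14]. The perturbation argument is an isolation lemma in the manner of [15, 16]. Reheating is a familiar heuristic in simulated annealing.

Section 2 presents the problem, the schedule and its analysis. Section 3 treats the transportation problem, and Section 4 gives two examples, including the lower bound. The Appendix explains how to proceed when the condition numbers are unknown.

## 2. THE PULSED SIGMOIDIC LINEAR-PROGRAMMING ALGORITHM

### 2.1 The Linear-Programming Problem

Let $A$ be any real $m\times n$ matrix, with columns $a_i$, and let $X_i>0$. We consider a feasible problem
$$\max\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad 0\le x_i\le X_i, \tag{PP}$$
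with optimal value OPT. Write $y_i(p)=c_i-\langle a_i,p\rangle$ for the reduced costs and $t_+=\max(t,0)$. The dual problem, which has the same value, is
$$\min_p\ f(p),\qquad f(p)=\langle b,p\rangle+\sum_i X_i\,y_i(p)_+ . \tag{DP}$$

Unmarked norms are Euclidean. We choose units such that
$$\|a_i\|\le1,\qquad \sum_iX_i=1,\qquad \|c\|_\infty\le1. \tag{1}$$
This loses no generality. Suppose the original data satisfy $\|a_i\|\le a$, $\sum X_i=U$ and $\|c\|_\infty\le C$. Divide $A,X,b,c$ by $a,U,aU,C$, respectively. A temperature $T$ and a step $\varepsilon$ below then correspond to $CT$ and $C\varepsilon/(a^2U)$ in the original units.

Let $x^*$ be the optimal solution that maximizes the strictly concave entropy
$$-\sum_i\big[x_i\ln x_i+(X_i-x_i)\ln(X_i-x_i)\big]$$
among all optimal solutions. Put $B=\{i:0<x_i^*<X_i\}$. The entropy has infinite slope at the bounds, so every optimal solution agrees with $x^*$ outside $B$.

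For $i\notin B$, let $\tau_i=1$ if $x_i^*=X_i$ and $\tau_i=-1$ if $x_i^*=0$. We call $M_i(p)=\tau_iy_i(p)$ the *margin* of $i$. Since $Ax^*=b$,
$$f(p)-\mathrm{OPT}=\sum_i\big[X_i\,y_i(p)_+-x_i^*y_i(p)\big]. \tag{2}$$
Each term is nonnegative, so the dual optimal set is
$$P^*=\{p:\ y_i(p)=0\ \ (i\in B),\quad M_i(p)\ge0\ \ (i\notin B)\}. \tag{3}$$
We write $d(p)$ for the distance from $p$ to $P^*$.

Three numbers measure the conditioning of the problem.

- **The Hoffman constant $\chi\ge1$.** Consider any solvable finite system of inequalities of the form $\pm\langle a_i,p\rangle\le\text{constant}$. A point that violates each inequality by at most $t$ is within $\chi t$ of a solution. By Hoffman's theorem [17], such a $\chi$ exists and depends only on $A$.
- **The slack $\sigma=\sigma(x^*)$.** Here $\sigma(x)$ is the smallest nonzero number among all the $x_i$ and $X_i-x_i$. Note that $\sigma\le X_i\le1$ for every $i$.
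- **The margin $\gamma^*$.** This is the largest $t\le1$ such that some $p\in P^*$ has $M_i(p)\ge t$ for all $i\notin B$. A solvable linear program has a strictly complementary optimal pair [18], so $\gamma^*>0$.

The $i$-th term of (2) is at least $\sigma$ times the violation of the $i$-th condition in (3). Therefore
$$f(p)-\mathrm{OPT}\ge(\sigma/\chi)\,d(p). \tag{4}$$

### 2.2 The Algorithm

Let $g(t)=1/(1+e^{-t})$ and $\psi(t)=\ln(1+e^{-t})$. We use the following elementary properties.

- **(S1)** $0<g'=g(1-g)\le1/4$, and both $\ln g$ and $\ln g'$ are 1-Lipschitz.
- **(S2)** $t_+-t\,g(t)=|t|\,g(-|t|)\le1/e$.
- **(S3)** $\psi$ is convex, $\psi'(t)=-g(-t)$, and $g(-t)\le\psi(t)\le e^{-t}$.

Property (S2) is the estimate behind the gap bound of [1]. One step of the algorithm of [1], with temperature $T$ and step size $\varepsilon$, is
$$x_i=X_i\,g\big(y_i(p)/T\big),\qquad p^+=p+\varepsilon\,(Ax-b). \tag{5}$$
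We call the step *cold* if $T=\varepsilon$.

Given an integer $\kappa\ge2$, $\gamma\in(0,1]$ and $\delta\in(0,1)$, set
$$N=32\kappa^2,\quad \mu=\lceil\ln(64\kappa)\rceil+2,\quad \Lambda=40\kappa^2\mu,\quad J=16\kappa^2\mu^2\Lambda,$$
$$s=\lceil\log_2(\mu\Lambda/\gamma)\rceil,\quad \bar\varepsilon=2^{-s},\quad H=\Lambda\bar\varepsilon,\quad L=\lceil\log_2(2\kappa/\delta)\rceil .$$
Thus $\mu\ge7$ and $\mu H\le\gamma$. The *pulsed schedule* starts from $p=0$ and has four phases.

- **I. Cooling.** For $\varepsilon=1,\frac12,\dots,\bar\varepsilon$, make $N$ cold steps of size $\varepsilon$.
- **II. Pulsing.** Keep $\varepsilon=\bar\varepsilon$. Repeat $J$ times: make one *hot* step, with $T=H$, and then $2\kappa$ cold steps.
- **III. Cooling.** For $\varepsilon=\bar\varepsilon/2,\dots,\bar\varepsilon/2^L$, make $N$ cold steps of size $\varepsilon$.
- **IV. Holding.** Make $NL$ further cold steps of size $\bar\varepsilon/2^L$.

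The output is the last $p$, together with the $x$ that (5) assigns to it at the last temperature.

The cold steps keep $p$ near $P^*$, but they may leave it near the relative boundary of $P^*$, where convergence is slow. The purpose of the hot steps is to move it into the relative interior.

### 2.3 Analysis of the Algorithm

**Theorem 1.** *Suppose that:*

- *(PP) is feasible and normalized as in (1);*
- *the parameters of the schedule satisfy $\kappa\ge\chi/\sigma$ and $\gamma\le\gamma^*$.*

*Then the pulsed schedule has*
$$O\big(\kappa^5\log^3\kappa+\kappa^2\log(1/(\gamma\delta))\big)$$
*steps, with an absolute implied constant, and its output satisfies:*

- *(i) $\|x-x^*\|_1\le\delta$, and hence $\|Ax-b\|\le\delta$;*
- *(ii) $d(p)\le\delta$;*
- *(iii) $|f(p)-\langle c,x\rangle|\le2\delta$. If $x_i^*<X_i$ for all $i$, as in the theorem of [1], then also $|\langle b,p\rangle-\langle c,x\rangle|\le2\delta$.*

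**Proof.** The number of steps is $N(s+1)+(2\kappa+1)J+2NL$, which has the stated order.

We will use the inequalities $\chi\le\kappa$ and $\sigma\ge1/\kappa$. Put $r=Ax-b=A(x-x^*)$. By (1), $\|r\|\le\|x-x^*\|_1\le1$, and every $y_i$ is 1-Lipschitz. For $i\notin B$,
$$x_i-x_i^*=-\tau_i\xi_i,\qquad\text{where }\ \xi_i=X_i\,g\big(-M_i(p)/T\big).$$
All sums involving $\xi_i$ or $M_i$ run over $i\notin B$.

**Convergence.**

*Step 1. Before and after every step of size $\varepsilon$,*
$$d(p)\le6\kappa\varepsilon. \tag{6}$$

Consider a cold step. Let $\bar p$ be the point of $P^*$ nearest to $p$, and let $d=d(p)$. By (3), $\langle x-x^*,y(\bar p)\rangle\le0$. By (S2), (2) and (4), $\langle x-x^*,y(p)\rangle\ge d/\kappa-\varepsilon/e$. Hence
$$\langle r,p-\bar p\rangle=\langle x-x^*,\,y(\bar p)-y(p)\rangle\le-d/\kappa+\varepsilon/e,$$
and so
$$d(p^+)^2\le d^2-2\varepsilon d/\kappa+2\varepsilon^2 .$$
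If $d\ge2\kappa\varepsilon$, the right side is at most $d^2-\varepsilon d/\kappa\le(d-\varepsilon/(2\kappa))^2$. Otherwise $d(p^+)\le d+\varepsilon\le3\kappa\varepsilon$. In both cases,
$$d(p^+)\le\max\{d-\varepsilon/(2\kappa),\ 3\kappa\varepsilon\}. \tag{7}$$

Initially $d(0)\le\chi\|c\|_\infty\le\kappa$. By (7), $N\ge6\kappa^2$ cold steps improve the bound $6\kappa\varepsilon$ to $3\kappa\varepsilon$, so (6) survives the halving of $\varepsilon$. A hot step raises the bound $3\kappa\bar\varepsilon$ by at most $\bar\varepsilon$, and the next $2\kappa$ cold steps restore it. This proves (6).

*Step 2. The hot steps create a margin.*

Let $V=\operatorname{span}\{a_i:i\in B\}$, and let $Q$ be the orthogonal projector onto $V^\perp$. Let $w$ be the orthogonal projection of $p$ onto the affine space
$$E=\{p:\ y_i(p)=0\text{ for all } i\in B\}.$$
This space contains $P^*$ and has direction $V^\perp$. Consequently
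$$\|p-w\|\le6\kappa\varepsilon,\qquad w^+=w+\varepsilon Qr,\qquad Qr=-\sum\tau_i\xi_i\,Qa_i . \tag{8}$$
Define
$$\Psi(p)=\sum X_i\,\psi\big(M_i(p)/H\big).$$
This function is $(1/H)$-Lipschitz, and its Hessian has norm at most $1/(4H^2)$. We claim that $\Psi(w)\le\sigma/8$ at some iterate of Phase II.

Since $\mu H\le\gamma^*$, the system consisting of $w^\circ\in E$ and $M_i(w^\circ)\ge(\mu-1)H$ for $i\notin B$ is solvable. By (6), the first iterate of Phase II violates it by at most $(\mu-1)H+6\kappa\bar\varepsilon\le\mu H$. Fix a solution $w^\circ$ within $\chi\mu H$ of that iterate. Then $\|w-w^\circ\|\le\chi\mu H$ at the start of the phase.

Consider any step of Phase II, hot or cold. We have $\|Qr\|^2\le(\sum\xi_i)^2\le\sum\xi_i$ and $7\kappa\bar\varepsilon\le H$. Thus (8) gives
$$
\begin{aligned}
\|w^+-w^\circ\|^2-\|w-w^\circ\|^2
&\le2\bar\varepsilon\sum\xi_i\big[M_i(w)-M_i(w^\circ)+\bar\varepsilon/2\big]\\
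&\le2\bar\varepsilon\sum\xi_i\big[M_i(p)-(\mu-2)H\big].
\end{aligned}
$$
By convexity, $g(-t)(t-t^\circ)\le\psi(t^\circ)-\psi(t)$. Take $t=M_i(p)/T$ and $t^\circ=(\mu-2)H/T$. Since $T\le H$, we have $\psi(t^\circ)\le e^{2-\mu}\le\sigma/64$. The change in squared distance is therefore at most
$$2\bar\varepsilon T\Big[\sigma/64-\sum X_i\,\psi\big(M_i(p)/T\big)\Big].$$

For a hot step from $p$, this equals $2\bar\varepsilon H[\sigma/64-\Psi(p)]$. The next $2\kappa$ cold steps contribute at most $2\bar\varepsilon H\sigma/64$ in total, because $2\kappa\bar\varepsilon\le H$. Let $p_1,\dots,p_J$ be the iterates from which the hot steps are taken. Summing over the phase gives
$$\frac1J\sum_{j=1}^J\Psi(p_j)\le\frac\sigma{32}+\frac{\chi^2\mu^2\Lambda}{2J}=\frac\sigma{32}+\frac{\chi^2}{32\kappa^2}\le\frac\sigma{16}.$$
At one of these iterates, then, $\Psi(w)\le\sigma/16+6\kappa/\Lambda\le\sigma/8$.

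*Step 3. From that iterate to the end, $\Psi(w)\le\sigma/4$.*

We argue by induction. Assume that the bound holds at the current iterate. Since $X_i\ge\sigma$ and $\psi(1)>1/4$, all margins satisfy $M_i(w)\ge H$. By (8), $M_i(p)\ge H/2$.

Suppose first that the next step is cold. Then
$$\sum\xi_i\le e^{-H/(2\varepsilon)}\le e^{-\Lambda/2}, \tag{9}$$
so $\Psi(w)$ increases by at most $(\varepsilon/H)e^{-\Lambda/2}$. The sizes of all cold steps in Phases II–IV sum to at most $(2\kappa J+2N)\bar\varepsilon\le3\kappa J\bar\varepsilon$. Since $e^{-\Lambda/2}\le48/\Lambda^3$, these steps contribute in total at most
$$\frac{3\kappa J}{\Lambda}\cdot\frac{48}{\Lambda^3}=\frac{0.036}{\kappa^3\mu}\le\frac\sigma{16}.$$

Suppose next that the step is hot. Put $\bar\xi_i=X_i\,g(-M_i(w)/H)$ and
$$q=-H\,Q\nabla\Psi(w)=-\sum\tau_i\bar\xi_i\,Qa_i .$$
By (S1) and (8), $|\xi_i-\bar\xi_i|\le(e^{6\kappa/\Lambda}-1)\bar\xi_i\le12\kappa\bar\xi_i/\Lambda$. By (S3), $\sum\bar\xi_i\le\Psi(w)\le\sigma/4$. Hence $\|Qr-q\|\le3\kappa\sigma/\Lambda$, and Taylor's formula gives
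$$\Psi(w^+)-\Psi(w)\le-\frac{\langle q,Qr\rangle}{\Lambda}+\frac{\|Qr\|^2}{8\Lambda^2}\le\frac{\|Qr-q\|^2}{2\Lambda}\le\frac{9\kappa^2\sigma^2}{2\Lambda^3}.$$
There are $J$ hot steps, so they contribute in total at most $0.045\,\sigma^2\le\sigma/16$.

Thus $\Psi(w^+)\le\sigma/8+\sigma/16+\sigma/16=\sigma/4$, which closes the induction. In particular, (9) holds throughout Phase IV and at the output.

*Step 4. Phase IV contracts the remaining error.*

Now $T=\varepsilon=\bar\varepsilon/2^L$. Put $\nu=e^{-H/(2\varepsilon)}$. Hoffman's bound, applied to the equations $\langle a_i,\cdot\rangle=0$ for $i\in B$, gives
$$\|z\|\le\chi\max_{i\in B}|\langle a_i,z\rangle|\qquad\text{for all }z\in V. \tag{10}$$

For $i\in B$, let $\ell_i=\ln\big(x_i^*/(X_i-x_i^*)\big)$, so that $x_i^*=X_ig(\ell_i)$. By (3), every feasible point that agrees with $x^*$ outside $B$ is optimal. The Lagrange condition for the entropy maximum therefore provides $\lambda\in V$ with $\ell_i=\langle a_i,\lambda\rangle$ for $i\in B$. By (10), $\|\lambda\|\le\chi\ln(1/\sigma)\le\kappa$.

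Set $z=(w-p)/\varepsilon-\lambda\in V$ and $t_i=\langle a_i,z\rangle$. (If $B$ is empty, then $z=0$ and (11) below is trivial.) We have $\|z\|\le7\kappa$, and $x_i=X_ig(\ell_i+t_i)$ for $i\in B$. Define
$$G=\sum_{i\in B}(x_i-x_i^*)\,a_i,\qquad I=\langle G,z\rangle=\sum_{i\in B}(x_i-x_i^*)\,t_i .$$
Every term of $I$ is nonnegative. The Cauchy–Schwarz inequality and (S1) give
$$\|G\|^2\le\sum_{i\in B}(x_i-x_i^*)^2/X_i\le I/4 .$$
Moreover $X_ig'(\ell_i)=x_i^*(X_i-x_i^*)/X_i\ge\sigma/2$, so (S1) also gives
$$|x_i-x_i^*|\ge\frac\sigma2\big(1-e^{-|t_i|}\big)\ge\frac\sigma2\,\frac{|t_i|}{1+|t_i|}.$$
Keeping only the term of $I$ with the largest $|t_i|$ and using (10), we find
$$I\ge\frac{\sigma\|z\|^2}{2\chi(\chi+\|z\|)}\ge\frac{\|z\|^2}{16\kappa^2}.$$
It follows that $\|z-G\|^2\le\|z\|^2-I\le(1-1/N)^2\|z\|^2$.

By (8), $z^+=z-(r-Qr)$. By (9), $r-Qr$ differs from $G$ by at most $\nu$. Hence $\|z^+\|\le(1-1/N)\|z\|+\nu$. After the $NL$ steps of Phase IV,
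$$\|z\|\le7\kappa e^{-L}+N\nu. \tag{11}$$

**Optimality.**

*Result (i).* We have $\nu=\exp(-\Lambda2^{L-1})\le e^{-\Lambda L}\le e^{-L}/\Lambda$. By (S1), (9) and (11),
$$\|x-x^*\|_1\le\tfrac14\|z\|+\nu\le\tfrac74\kappa e^{-L}+(8\kappa^2+1)\nu\le2\kappa e^{-L}\le\delta .$$

*Result (ii).* By (6), $d(p)\le6\kappa\bar\varepsilon\,2^{-L}\le3\bar\varepsilon\delta\le\delta$.

*Result (iii).* By (1) and (2), $f$ is 1-Lipschitz. Thus $0\le f(p)-\mathrm{OPT}\le\delta$, while (i) gives $|\langle c,x\rangle-\mathrm{OPT}|\le\delta$.

If no upper bound is active at $x^*$, every $\bar p\in P^*$ has $y(\bar p)\le0$, so $\langle b,\bar p\rangle=\mathrm{OPT}$. Since $\|b\|\le1$, (ii) gives $|\langle b,p\rangle-\mathrm{OPT}|\le\delta$. ∎

The costs enter Theorem 1 through $\sigma$ and $\gamma^*$. Both dependences can be removed if a nearly optimal vertex is an acceptable target.

**Corollary 1.** *Let (PP) be feasible and normalized, let $\kappa\ge2$ be an integer with $\kappa\ge\chi/\sigma(v)$ for every vertex $v$ of the feasible set, and let $\beta,\delta\in(0,1)$. Draw $\zeta$ uniformly from $[-1,1]^n$. Run the pulsed schedule with the cost $\tilde c=(1-\delta)c+\delta\zeta$ and with $\gamma=\beta\delta/(2n^2)$.*

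*With probability at least $1-\beta$, the output $x$ is within $\ell_1$-distance $\delta$ of a feasible vertex and satisfies $\langle c,x\rangle\ge\mathrm{OPT}-3\delta$. The number of steps is*
$$O\big(\kappa^5\log^3\kappa+\kappa^2\log(n/(\beta\delta))\big),$$
*whatever the vector $c$.*

**Proof.** Almost surely no two vertices have the same $\tilde c$-value, so the optimum for $\tilde c$ is a single vertex $v$. We use the notation of Section 2.1 for the cost $\tilde c$.

Fix all the costs except the $i$-th. The values of that cost for which some optimal solution has $x_i=0$ form a set closed under decrease. Those for which some optimal solution has $x_i=X_i$ form a set closed under increase. Each of the two sets has at most one finite endpoint.

Put $\rho=\beta\delta/(2n)$. Since $\tilde c_i$ is uniform on an interval of length $2\delta$, it lies within $\rho$ of one of these endpoints with probability at most $2\rho/\delta=\beta/n$. So, with probability at least $1-\beta$, this happens for no $i$. Assume that this is the case.

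If $v_i=0$, some solution with $x_i=0$ is optimal for the cost obtained by adding $\rho$ to $\tilde c_i$. Then $v$ is optimal for that cost too. By complementary slackness, a dual optimum for that cost belongs to $P^*$ and has $M_i\ge\rho$. The case $v_i=X_i$ is symmetric.

Averaging these dual points gives $\gamma^*\ge\rho/n=\gamma$, so Theorem 1 yields $\|x-v\|_1\le\delta$. Finally, $\|\tilde c-c\|_\infty\le2\delta$, and the box has $\ell_1$-diameter 1. Hence $\langle c,v\rangle\ge\mathrm{OPT}-2\delta$ for the original problem. ∎

## 3. APPLICATION TO THE TRANSPORTATION PROBLEM

Consider sources with integer stocks $S_i$ and destinations with integer demands $D_j$, making $m$ nodes in all. They are joined by $n$ routes with costs $c_{ij}$ and integer bounds $X_{ij}\ge1$, for instance $X_{ij}=\min(S_i,D_j)$. Assume that a feasible plan exists. Put $U=\sum X_{ij}$, and let $C\ge1$ bound the numbers $|c_{ij}|$.

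For cost minimization, (5) reads
$$x_{ij}=X_{ij}\,g\big(-(c_{ij}+p_i+q_j)/T\big),$$
$$p_i^+=p_i+\varepsilon\Big(\sum_jx_{ij}-S_i\Big),\qquad q_j^+=q_j+\varepsilon\Big(\sum_ix_{ij}-D_j\Big).$$
In these units a cold step has $\varepsilon=T/(2U)$. The schedule is fixed in advance, so the parallel structure of the algorithm is retained.

**Corollary 2.** *For such a problem, take $\kappa=\lceil\sqrt2\,m^{3/2}U\rceil$.*

- *If the costs are integers and the optimal plan $x^*$ is unique, the pulsed schedule with $\gamma=1/(nC)$ returns $x$ with $\|x-x^*\|_1\le\delta U$ after $O\big(\kappa^5\log^3\kappa+\kappa^2\log(nC/\delta)\big)$ steps. The plan may be degenerate.*
- *For arbitrary real costs, Corollary 1 applies to the normalized problem with this $\kappa$.*

**Proof.** The incidence matrix is totally unimodular. All vertices are therefore integral [19], and after normalization they satisfy $\sigma(v)\ge1/U$.

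To bound $\chi$, take a solvable system whose rows are signed columns of the incidence matrix. Let $p$ violate it by at most $t$, and let $\bar p$ be the nearest solution. By Carathéodory's theorem, $p-\bar p=R^\top\alpha$, where $\alpha\ge0$ and $R$ consists of linearly independent rows active at $\bar p$. Hence $\|p-\bar p\|^2\le t\|\alpha\|_1$.

A maximal nonsingular square submatrix of $R$ has an inverse with entries in $\{0,\pm1\}$. Thus $\|\alpha\|_1\le m\|p-\bar p\|_1\le m^{3/2}\|p-\bar p\|$. After dividing the matrix by its column norm $\sqrt2$, we may take $\chi=\sqrt2\,m^{3/2}$. This proves the second assertion.

For the first, uniqueness makes $x^*$ a vertex. With integer costs, $P^*$ is an integral polyhedron in the original units [19]. The supremum of each margin on $P^*$ is positive, and is therefore at least 1. Averaging over the margins and normalizing gives $\gamma^*\ge1/(nC)$, so Theorem 1 applies. ∎

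For the assignment problem, $U=n$, so these bounds are polynomial in the size of the input and in $\log(1/\delta)$. For general stocks and demands they are pseudopolynomial.

## 4. EXAMPLES

Both examples are treated analytically and are written in their original units.

### 4.1 Example 1

Take the constraints $x_1+x_2=1$ and $x_2=1$, with $X=(2,2)$ and any cost. They satisfy the hypotheses of the theorem of [1], and the only feasible point is $(0,1)$.

If the prices converged at a fixed temperature and step size, the limiting $x$ would be feasible and would have $x_1>0$, which is impossible. The convergence of the prices asserted in [1] therefore requires an additional hypothesis of strict feasibility. Theorem 1 does not rely on that assertion, and it covers this example.

### 4.2 Example 2: a Transportation Problem on Which Cooling Is Slow

Let $h\ge5$ be odd and let $n=2h-1$. Arrange the routes $1,\dots,n$ along a path whose nodes are alternately sources and destinations. Let $A$ be the incidence matrix, and let $X_i=3$ for all $i$. Define
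$$x_h^*=0,\qquad x_i^*=2\ \ (i\text{ odd},\ i\ne h),\qquad x_i^*=1\ \ (i\text{ even}).$$
Put $b=Ax^*$, and maximize $\langle c,x\rangle$ with $c_i=(-1)^{i+1}$. All stocks and demands belong to $\{1,2,3\}$, and $x^*$ is the only feasible plan.

**Theorem 2.** *Run (5) on this problem from $p^0=0$, and let $x^k$ be computed from $p^k$ at temperature $T_k$. Suppose that:*

- *$1\ge T_0\ge T_1\ge\dots>0$;*
- *$0<\varepsilon_k\le2T_k/3$ for all $k$.*

*Then*
$$\|x^k-x^*\|_1\ge\frac1{k+3}\qquad\text{for all }0\le k<2^{h-1}.$$

The step restriction is essentially the classical one for gradient descent. Twice the reciprocal of the Lipschitz constant of the smoothed dual gradient is $8T/(3\|A\|^2)$, which tends to $2T/3$ as $n$ grows.

**Proof.** Put $u_i=(-1)^{i+1}y_i(p)$ and $e_i=(-1)^{i+1}(x_i-x_i^*)$, with $e_0=e_{n+1}=0$. Then
$$e_i=3g(u_i/T)-2\quad(i\ne h),\qquad e_h=3g(u_h/T)>0 .$$
The iteration starts from $u_i=1$ and takes the form
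$$u_i^+=u_i-\varepsilon\,(2e_i-e_{i-1}-e_{i+1}). \tag{12}$$

We first show that $u_i\ge T\ln2$ at all times for $i\ne h$. This holds initially. If it holds at some time, then all the $e_j$ are nonnegative, and
$$u_i^+\ge u_i-2\varepsilon\big(3g(u_i/T)-2\big).$$
The right side is nondecreasing in $u_i$, because $\varepsilon\le2T/3$, and it equals $T\ln2$ at $u_i=T\ln2$. So $u_i^+\ge T\ln2$, and lowering $T$ preserves the inequality. We write $t_i=u_i/T-\ln2\ge0$ for $i\ne h$.

Next, let $\omega_i=\min(i,2h-i)/h$ and $W=\sum_i\omega_iu_i$. We have $\omega_h=1$ and $\sum_{i\ne h}\omega_i=h-1$. Summation by parts in (12) gives $W^+=W-2\varepsilon e_h/h$. Put $K=(h-1)\ln2$ and $Z=W/T-K$. Then $Z=u_h/T+\sum_{i\ne h}\omega_it_i$, so
$$Z-\sum_{i\ne h}t_i\ \le\ u_h/T\ \le\ Z. \tag{13}$$

We claim that $Z_k\ge-\ln(k+1)$ for $k<2^{h-1}$. For $k=0$, this follows from $W_0=h$ and $T_0\le1$. Assume it for some $k$ with $k+1<2^{h-1}$. By (13),
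$$\frac{2\varepsilon_ke_h}{hT_k}\le\frac4h\,g(Z_k)\le g(Z_k).$$
Since $t-g(t)$ is increasing,
$$\frac{W_{k+1}}{T_k}\ge K+Z_k-g(Z_k)\ge K-\ln(k+1)-\frac1{k+2}\ge K-\ln(k+2)\ge0 .$$
As $W_{k+1}\ge0$ and $T_{k+1}\le T_k$, the same lower bound holds for $W_{k+1}/T_{k+1}$. This proves the claim.

Now fix $k<2^{h-1}$. If $\sum t_i\le\ln2$, then (13) gives
$$e_h\ge3g\big(-\ln(2k+2)\big)=\frac3{2k+3}.$$
Otherwise, observe that $t\mapsto3g(\ln2+t)-2$ is increasing and concave on $[0,\infty)$ and vanishes at 0. It is therefore subadditive, and
$$\sum_{i\ne h}e_i\ge3g(\ln4)-2=\frac25 .$$
Both bounds exceed $1/(k+3)$. ∎

To reach the error $2^{-h}$, every schedule covered by Theorem 2 thus needs at least $2^{h-1}=2^{(n-1)/2}$ steps. This includes constant temperatures $T\le1$, schedules tuned to the instance, and our own schedule with its hot steps deleted. By Corollary 2, the pulsed schedule reaches the same error in a number of steps polynomial in $n$, starting from $p=0$ and $T=1$.

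## 5. CONCLUSIONS

With a prescribed sequence of temperatures and steps, the sigmoidic iteration approximates an exact optimum of any feasible bounded linear program. After a preparation whose length does not depend on the accuracy, each further binary digit costs $O(\kappa^2)$ iterations. Theorem 2 shows that, from the same start and within the stated range of steps, cooling alone admits no bound polynomial in $\kappa$ and $\log(1/(\gamma\delta))$.

The analysis assumes exact arithmetic. The constants and the exponent 5 have not been optimized, and no claim is made about practical speed. We do not know whether hot steps have the same effect on Sinkhorn's algorithm.

## APPENDIX

### A.1 Unknown Condition Numbers

Let (PP) be feasible and normalized, and suppose that no bounds on $\chi/\sigma$ and $\gamma^*$ are available. Run the pulsed schedule for $\kappa=2,4,8,\dots$, each time from $p=0$ and with $\gamma=2^{-\kappa}$. Stop at the first output that satisfies
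$$\|Ax-b\|\le\delta\qquad\text{and}\qquad f(p)-\langle c,x\rangle\le2\delta .$$
Both quantities are computable. Since $f(p)\ge\mathrm{OPT}$, the test certifies that $x$ is $\delta$-feasible and that $\langle c,x\rangle\ge\mathrm{OPT}-2\delta$.

By Theorem 1, the test is passed at the latest when $\kappa$ first reaches or exceeds
$$\bar\kappa=\max\{2,\ \chi/\sigma,\ \log_2(1/\gamma^*)\}.$$
The bounds on the lengths of successive runs grow geometrically. The total number of steps is therefore $O\big(\bar\kappa^5\log^3\bar\kappa+\bar\kappa^2\log(1/\delta)\big)$.
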